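# Hitting times of local optima in pure spherical spin glasses: polynomial lower bounds for gradient and Hessian methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $p\ge3$, the pure $p$-spin model with Gaussian couplings has exponentially many local optima on the unit sphere of $\mathbb R^N$. We prove that, with high probability, an adaptive algorithm with unlimited computing power needs at least $c(N/\log N)^{1/2}$ gradient evaluations, or $c(N/\log N)^{1/4}$ Hessian evaluations, to come within distance $N^{-1/2}$ of any of them. Gradient flow from a start independent of the couplings needs time at least $c(N/\log N)^{1/4}$. We also find the optimal rate of approach to the threshold energy. Within the same ranges, the smallest gap attainable with $n$ evaluations is of order $1/n$ for gradients and $1/n^2$ for Hessians. For $p=2$, every algorithm needs $N^{1/3-o(1)}$ matrix–vector products to correlate with the ground state, and this exponent is optimal.

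## 1 Introduction

A spin glass that is cooled abruptly moves through a rough energy landscape more and more slowly, and it is expected to stop in one of very many local optima. The same picture is used for gradient methods in high-dimensional statistics. We ask how long it takes to stop, and whether a better algorithm could stop much sooner.

The pure spherical $p$-spin model on the unit sphere $\mathbb S^{N-1}$ has the Hamiltonian
$$H(x)=N^{-1/2}\langle G,x^{\otimes p}\rangle,$$
where $G\in(\mathbb R^N)^{\otimes p}$ has independent standard Gaussian entries. Since $H$ and $-H$ have the same law, we speak of maxima throughout.

The case $p=2$ is the spherical Sherrington–Kirkpatrick (SK) model. Its only local maxima are the top eigenvectors of a Wigner matrix. Yu [21] showed, assuming only finite fourth moments, that gradient flow and power iteration reach a fixed overlap with an extreme eigenvector after a time of order between $N^{2/3}$ and $N^{2/3}\log N$. See [11] for an earlier physical analysis of the flow. These results rest on an explicit solution in the eigenbasis.

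For $p\ge3$ there is no such solution, and there are exponentially many local maxima [2]. Cugliandolo and Kurchan [7] predicted that the dynamics ages while it approaches the threshold energy
$$E_\infty=2\sqrt{(p-1)/p}.$$
Their equations were derived rigorously in [3], and Sellke [16] proved that Langevin dynamics reaches $E_\infty$ in the low-temperature limit. The algorithms of [19, 8] reach it too. Huang and Sellke [12] proved that algorithms with a dimension-free Lipschitz constant cannot exceed it by a fixed amount. They also proved hardness results for local optima that are stable by a fixed margin [13].

These results leave open the time needed to reach a local maximum. They do not exclude marginally stable maxima, which are the ones that the dynamics is believed to find. Moreover, the dynamical results take $N\to\infty$ at fixed time, as does the analysis of general gradient methods in [4].

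In complexity theory, lower bounds for stationary points are known for specially constructed functions [6]. Query lower bounds for random models are known for spiked matrices [17] and for the continuous random energy model [1]. For a GOE matrix without a spike, Zhang [22] recently showed that a polynomial in the matrix needs degree $N^{1/3+o(1)}$ to produce the top eigenvector.

In this paper we prove polynomial lower bounds for all algorithms that see $H$ through its gradient or its Hessian. Section 2 shows that for $p\ge3$, coming within $N^{-1/2}$ of any local maximum takes at least $c(N/\log N)^{1/2}$ gradient evaluations or $c(N/\log N)^{1/4}$ Hessian evaluations. In gradient evaluations, finding any one of exponentially many local maxima therefore costs polynomially more than finding the global maximum for $p=2$. Section 3 shows that gradient flow needs time at least $c(N/\log N)^{1/4}$. To our knowledge, no polynomial lower bound on this hitting time was known for $p\geq3$, even for gradient descent.

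Section 4 gives algorithms that match our energy bounds up to constants. Section 5 returns to $p=2$ and extends the exponent $1/3$ of [22] to all adaptive algorithms. For $p\ge3$ we do not prove matching upper bounds on the hitting times themselves. All results are for pure models with Gaussian couplings.

The proof describes a candidate point by its coordinates in the basis that the algorithm builds. For fixed coordinates, the Taylor polynomial of $H$ in the unexplored directions is a controlled Gaussian process. We find a potential for this process whose fluctuations are dominated by the negative part of its own drift. This makes a union bound over the coordinates accurate enough to place the energy strictly below $E_\infty$. We borrow three ideas: Gaussian conditioning on an iteration [5], paths with orthogonal increments [19], and resolvents with a moving spectral parameter [18].

**Notation.** Until Section 5 we fix $p\ge3$. Positive constants $c,C,c_1,\dots$ depend only on $p$, and $N$ is large depending only on $p$. Put
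$$\xi(q)=q^p,\qquad s(q)=\sqrt{\xi''(q)},\qquad s_*=s(1),\qquad\text{so that}\qquad E_\infty=\int_0^1s(q)\,dq=\frac{2s_*}{p}.$$
The *compression* of a symmetric matrix to a subspace is the restriction of its quadratic form. The spherical Hessian $\nabla^2_{\mathbb S}H(x)$ is the compression of $\nabla^2H(x)-pH(x)I$ to $x^\perp$. We write $\mathcal M$ for the set of local maxima of $H$ on $\mathbb S^{N-1}$. A GOE matrix has off-diagonal variance $1/N$ and diagonal variance $2/N$. Eigenvalues are listed in decreasing order.

We work with the following class of algorithms.

**Definition 1.1.** Fix $\ell\in\{1,2\}$ and integers $0<k_1<\dots<k_R=k$. An *algorithm of order $\ell$ with $R$ rounds and dimension $k$* has a random seed independent of $G$ and starts from $V_0=\{0\}$. In round $j$ it chooses a subspace $V_j\supset V_{j-1}$ of dimension $k_j$. It is then told $H$ and all its derivatives of order at most $\ell$, in all directions of $\mathbb R^N$, at every point of $V_j$. Finally it outputs a unit vector $\hat x\in V_R$. Each choice is an arbitrary measurable function of the seed and the earlier answers.

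**Remark 1.2.** An *iteration of order $\ell$* is a sequence $X_1,X_2,\dots\in\mathbb R^N$ in which each point is a measurable function of the seed and of the derivatives of order $0,\dots,\ell$ at the earlier points. Its first $n$ points fit Definition 1.1 with $R=k=n$: take for $V_j$ a space of dimension $j$ containing $V_{j-1}$ and $X_j$.

Order one includes gradient methods with arbitrary step sizes, momentum and noise, as well as quasi-Newton methods and tensor power iteration. Order two includes Newton's method, trust-region methods and cubic regularization.

## 2 Energy and stability of adaptive algorithms in the spherical $p$-spin model

In this section we show that an algorithm with few rounds stays below the threshold energy by an explicit amount. As a result, its output has many unstable directions.

### 2.1 Main results

**Theorem 2.1.** Let $p\ge3$ and $\ell\in\{1,2\}$. There is $c>0$ with the following property. Consider an algorithm of order $\ell$ with $R$ rounds and dimension $k$, where
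$$R^{2\ell-1}\,k\log N\le cN.\tag{2.1}$$
With probability at least $1-e^{-cN^{1/4}}$:

1. every unit vector $x\in V_R$ satisfies $H(x)\le E_\infty-cR^{-\ell}$;
2. $\nabla^2_{\mathbb S}H(\hat x)$ has at least $cNR^{-3\ell/2}$ eigenvalues larger than $cR^{-\ell}$.

For an iteration, define the hitting time
$$T=\inf\{n\ge1:\operatorname{dist}(X_n,\mathcal M)\le N^{-1/2}\}.$$
On the sphere of radius $\sqrt N$, this is the time to come within distance one of a local maximum.

**Corollary 2.2.** For $p\ge3$, every iteration of order $\ell\in\{1,2\}$ satisfies
$$\mathbb P\Big(T\ge c\,(N/\log N)^{1/(2\ell)}\Big)\ge1-e^{-cN^{1/4}}.$$

Since $k$ may be much larger than $R$ in (2.1), the theorem also applies to algorithms that evaluate many points in parallel.

### 2.2 Proof of Theorem 2.1

We begin with the facts about random matrices that we need. Let $\mu$ be the semicircle law on $[-2,2]$, and define $\gamma_i$ by $\mu([\gamma_i,2])=i/N$. Then $2-\gamma_i\asymp(i/N)^{2/3}$ and $\gamma_i-\gamma_{i+n}\le C(n/N)^{2/3}$. For increasing $\varphi$ we have $N^{-1}\sum_i\varphi(\gamma_i)\le\int\varphi\,d\mu$. The Stieltjes transform $m(t)=\int(t-x)^{-1}d\mu(x)=(t-\sqrt{t^2-4})/2$ satisfies, for $\omega>0$,
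$$1-\sqrt\omega\le m(2+\omega)\le\frac1{1+\sqrt\omega},\qquad |m'(2+\omega)|\le\frac1{2\sqrt\omega}.\tag{2.2}$$

**Lemma 2.3** ([9], [15]). The eigenvalues of an $N\times N$ GOE matrix satisfy the following.

1. For all $\alpha,D>0$ and large $N$, $\mathbb P(\max_i|\lambda_i-\gamma_i|>N^{-2/3+\alpha})\le N^{-D}$.
2. For $0<\varepsilon\le1$, $\mathbb P(\lambda_1\ge2+\varepsilon)\le Ce^{-cN\varepsilon^{3/2}}$.

Our union bounds require the following consequence.

**Lemma 2.4.** Let $N^{-1/2}\le\varepsilon\le1$. With probability at least $1-e^{-cN\varepsilon^{3/2}}$, a GOE matrix satisfies
$$\sum_{i\le r}\lambda_i\le\sum_{i\le r}(\gamma_i+\varepsilon)\quad\text{for all }r\le N,\tag{2.3}$$
and it has at least $cN\varepsilon^{3/2}$ eigenvalues in $[2-\varepsilon,\infty)$.

*Proof.* Let $r_0$ be the largest index with $\gamma_{r_0}\ge2-\varepsilon/8$. Then $r_0\asymp N\varepsilon^{3/2}\ge N^{1/4}$. By Lemma 2.3(2) we may assume that $\lambda_1\le2+\varepsilon/8$. This gives (2.3) for $r\le r_0$.

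The average $S_r=r^{-1}\sum_{i\le r}\lambda_i$ is $r^{-1/2}$-Lipschitz in the Frobenius norm. By Gaussian concentration, it deviates from its median by more than $t$ with probability at most $2e^{-Nrt^2/4}$. By Lemma 2.3(1), the median is within $N^{-3/5}$ of $r^{-1}\sum_{i\le r}\gamma_i$. Since $N\varepsilon^2\ge1$, we have
$$\Big|S_r-\frac1r\sum_{i\le r}\gamma_i\Big|\le\frac\varepsilon8\quad\text{for all }r\ge r_0,$$
except with probability $2Ne^{-cr_0}$. This proves (2.3).

It also gives $S_{r_0}\ge2-\varepsilon/4$. Each term of this average is at most $2+\varepsilon/8$, so at most one third of the terms are below $2-\varepsilon$. ∎

Let $\Omega$ be the event that $|\langle G,u_1\otimes\dots\otimes u_p\rangle|\le C\sqrt N$ for all unit vectors $u_i$. A union bound over a $1/(2p)$-net in each factor gives $\mathbb P(\Omega)\ge1-e^{-N}$ for large $C$. On $\Omega$, the functions $H$ and $\nabla^2H$ are $C$-Lipschitz on the unit ball. The ordered eigenvalues of $\nabla_{\mathbb S}^2H$ are $C$-Lipschitz on the sphere, because the tangent spaces at $x$ and $x'$ differ by a rotation within $\|x-x'\|$ of the identity.

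Next we describe what the algorithm knows. For a subspace $V$, let $\Pi_V$ be the orthogonal projection onto the span of the product tensors with at least $p-\ell$ factors in $V$. This span increases with $V$, and $\Pi_VG$ determines all the answers on $V$. If $P$ projects onto $V^\perp$, the binomial theorem gives
$$\langle\Pi_Vx^{\otimes p},x'^{\otimes p}\rangle=\sum_{i=0}^\ell\frac{\xi^{(i)}(x\cdot(I-P)x')}{i!}\,(x\cdot Px')^i.\tag{2.4}$$
Let $\mathcal F_j$ be generated by the seed and $\Pi_{V_1}G,\dots,\Pi_{V_j}G$. The space $V_{j+1}$ is $\mathcal F_j$-measurable, and orthogonal components of a standard Gaussian vector are independent. By induction, given $\mathcal F_j$, the tensor $(I-\Pi_{V_j})G$ is standard Gaussian on the kernel of $\Pi_{V_j}$.

An *adapted path* is a sequence $x_0=0$, $x_{j+1}=x_j+\Delta_j$ such that $\Delta_j\in V_{j+1}\cap V_j^\perp$ is $\mathcal F_j$-measurable and the numbers $q_j=\|x_j\|^2$ are deterministic, with $0=q_0<\dots<q_R=1$. Along such a path, let
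$$f_j(z)=h_j+b_j\cdot z+\tfrac12z\cdot M_jz,\qquad z\in V_j^\perp,$$
be the Taylor polynomial of degree $\ell$ of $z\mapsto H(x_j+z)$. Thus $f_0=0$, $h_R=H(x_R)$, and $M_j=0$ when $\ell=1$. Put
$$A_j(q)=\xi(q)-\sum_{i=0}^\ell\frac{\xi^{(i)}(q_j)}{i!}(q-q_j)^i.$$

**Lemma 2.5.** For $z\in V_{j+1}^\perp$,
$$f_{j+1}(z)=f_j(\Delta_j+z)+\alpha_j+\beta_j\cdot z+\tfrac12z\cdot W_jz.$$
Given $\mathcal F_j$, the coefficients $\alpha_j,\beta_j,W_j$ are independent and centered Gaussian. The variance of $\alpha_j$ is $A_j(q_{j+1})/N$. The covariance of $\beta_j$ is $A_j'(q_{j+1})I/N$ on $V_{j+1}^\perp$. For $\ell=1$, $W_j=0$. For $\ell=2$, $W_j$ is distributed as $A_j''(q_{j+1})^{1/2}$ times the compression of an $N\times N$ GOE matrix to $V_{j+1}^\perp$.

*Proof.* We have
$$f_{j+1}(z)-f_j(\Delta_j+z)=N^{-1/2}\big\langle(\Pi_{V_{j+1}}-\Pi_{V_j})G,\,(x_{j+1}+z)^{\otimes p}\big\rangle.$$
Given $\mathcal F_j$, this is a centered Gaussian process. Write $w=z\cdot z'$. By (2.4), $N$ times its covariance at $z,z'$ is
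$$\sum_{i=0}^\ell\frac{\xi^{(i)}(q_{j+1})w^i-\xi^{(i)}(q_j)(q_{j+1}-q_j+w)^i}{i!}=\sum_{i=0}^\ell\frac{A_j^{(i)}(q_{j+1})}{i!}w^i.$$
This is the stated law. ∎

We embed this recursion in continuous time $q\in[0,1]$. Let $B^0,B^1,B^2$ be independent Brownian motions whose laws at time one are $\mathcal N(0,1/N)$, $\mathcal N(0,I_N/N)$ and the GOE. At time $q_j$, *shift* the current polynomial $f$ to $z\mapsto f(\Delta_j+z)$ on $V_{j+1}^\perp$. On $(q_j,q_{j+1})$, let its coefficients follow
$$dh=\sqrt{A_j'}\,dB^0,\qquad db=\sqrt{A_j''}\,P\,dB^1,\qquad dM=\mathbf 1_{\{\ell=2\}}\sqrt{\xi'''}\,P\,dB^2P,\tag{2.5}$$
where $P$ projects onto $V_{j+1}^\perp$.

The increments of (2.5) have the laws in Lemma 2.5. We may therefore sample the Brownian paths on each interval conditionally on those increments being $\alpha_j,\beta_j,W_j$, using fresh randomness. They are then Brownian motions for the filtration generated, at time $q\in[q_j,q_{j+1})$, by $\mathcal F_j$ and their own past. When $\ell=2$, the matrix $M$ is at all times a compression of
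$$\widetilde M_q=\int_0^q\sqrt{\xi'''}\,dB^2,\qquad\text{which has the law of }s(q)\cdot\mathrm{GOE}.\tag{2.6}$$

The main estimate is the following.

**Lemma 2.6.** There are $c_1,c_2\in(0,1)$ such that, if $R^{2\ell}\log N\le N$, every adapted path satisfies
$$\mathbb P\big(H(x_R)>E_\infty-2c_1R^{-\ell}\big)\le\exp(-c_2NR^{1-2\ell}).$$

*Proof.* Write $\underline s(q)=s(q_j)$ for $q\in[q_j,q_{j+1})$. The points $q_j$ cut $[1/2,1]$ into at most $R$ intervals. On $[1/2,1]$ we have $s'\ge c$, because $p\ge3$. An interval of length $\delta$ therefore contributes at least $c\delta^{\ell+1}$ to the integral below, and Jensen's inequality gives
$$\int_0^1(s-\underline s)^\ell\,dq\ge cR^{-\ell}.\tag{2.7}$$
We also use the exponential inequality for a continuous local martingale $Z$ started at zero:
$$\mathbb P\big(Z_1>\tfrac\theta2\langle Z\rangle_1+t\big)\le e^{-\theta t},\qquad\theta,t>0.\tag{2.8}$$

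**(i) The case $\ell=1$.** Put $\zeta=s+1/N$ and
$$\Phi=\max_z\Big\{f(z)-\frac\zeta2\|z\|^2\Big\}=h+\frac{\|b\|^2}{2\zeta},\qquad u=\frac b\zeta.$$
Initially $\Phi=0$, and finally $\Phi\ge H(x_R)$. For $z\in V_{j+1}^\perp$ we have $\|\Delta_j+z\|^2=q_{j+1}-q_j+\|z\|^2$. Hence the shift at $q_j$ increases $\Phi$ by at most $\zeta(q_j)(q_{j+1}-q_j)/2$.

Between shifts, $A_j''=s^2$. By Itô's formula, the drift of $\Phi$ is at most $s/2-s'\|u\|^2/2$. Its martingale part $Z$ satisfies
$$d\langle Z\rangle=N^{-1}\big(A_j'+s^2\|u\|^2\big)\,dq.$$
On $(0,1]$ we have $s^2/s'=2s_*q^{p/2}/(p-2)\le2s_*$. In particular $A_j'(q)=\int_{q_j}^qs^2\le2s_*(s-\underline s)$. Setting
$$D=\int_0^1\big(s-\underline s+s'\|u\|^2\big)\,dq,$$
we obtain
$$H(x_R)\le E_\infty-\frac D2+\frac1{2N}+Z_1,\qquad\langle Z\rangle_1\le\frac{2s_*D}N.$$
By (2.7), $D\ge D_0:=c/R$. Apply (2.8) with $\theta=N/(4s_*)$ and $t=D_0/8$. Except with probability $e^{-ND_0/(32s_*)}$, we have $Z_1\le D/4+D_0/8$. Then $H(x_R)\le E_\infty-D_0/8+1/(2N)$, as required.

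**(ii) The case $\ell=2$.** By (2.7), we can choose $\eta=\kappa R^{-2}$, with $\kappa=\kappa(p)\in(0,1)$, such that
$$\int_0^1\frac{(s-\underline s)^2}{2s}\,dq\ge2\eta.\tag{2.9}$$
Our assumption gives $\eta\ge\kappa\sqrt{\log N/N}$. Put $\zeta=2s+\eta$.

*The spectrum.* Let $\tau$ be the first time $q$ at which one of the inequalities
$$\sum_{i\le r}\lambda_i(\widetilde M_q)\le\sum_{i\le r}\big(s(q)\gamma_i+\eta/2\big),\qquad r\le N,\tag{2.10}$$
fails, with $\tau=\infty$ if none does.

Apply Lemma 2.4 with $\varepsilon=\eta/(4s_*)$ at the $O(N^4)$ times where $\xi''(q)\in N^{-4}\mathbb Z$. Between such times, $s$ changes by at most $N^{-2}$. By the reflection principle applied to the entries, $\widetilde M$ changes by at most $1/N$ in norm on each of these intervals, except with total probability $e^{-cN}$. Therefore $\mathbb P(\tau\le1)\le e^{-cN\eta^{3/2}}$.

Up to time $\tau$, the case $r=1$ of (2.10) gives $\zeta-M\succeq\eta/2$. The inequalities (2.10) form a weak majorization, so they can be applied to the increasing convex function $t\mapsto(\zeta-t)^{-1}$. With interlacing and (2.2), this gives
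$$\frac1N\operatorname{tr}(\zeta-M)^{-1}\le\frac1N\sum_i\frac1{2s+\eta/2-s\gamma_i}\le\frac1{s+\sqrt{s\eta/2}}\le\frac1s-2a\sqrt\eta$$
for some $a=a(p)>0$. Since $N\eta^{3/2}\to\infty$, we conclude that
$$\frac1N\Big(\operatorname{tr}(\zeta-M)^{-1}+\|(\zeta-M)^{-1}\|\Big)\le\frac1s-a\sqrt\eta.\tag{2.11}$$

*The potential.* Fix a smooth, convex, nondecreasing function $\chi$ on $[0,2)$ that vanishes on $[0,1]$ and tends to infinity at $2$. Set $\chi=\infty$ on $[2,\infty)$. While $f$ is defined on $V_j^\perp$, let
$$\Phi=\max_{z\in V_j^\perp}\Big\{f(z)-\frac\zeta2\|z\|^2-\chi(q_j+\|z\|^2)\Big\}.$$
Again $\Phi=0$ initially and $\Phi\ge H(x_R)$ finally. Because $q_j+\|\Delta_j+z\|^2=q_{j+1}+\|z\|^2$, the shift at $q_j$ increases $\Phi$ by at most $\zeta(q_j)(q_{j+1}-q_j)/2$.

Up to time $\tau$, the maximized function is strictly concave. Its maximizer $u$ satisfies $\|u\|^2\le2$, and its Hessian at $u$ is $-Q$ with $Q\succeq\zeta-M$. By the implicit function theorem, $\Phi$ is smooth in $(h,b,M,\zeta)$. Its first and second derivatives in the direction $(\dot h,\dot b,\dot M,\dot\zeta)$ are
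$$\dot h+\dot b\cdot u+\tfrac12u\cdot\dot Mu-\tfrac12\dot\zeta\|u\|^2\qquad\text{and}\qquad w\cdot Q^{-1}w,\quad w=\dot b+\dot Mu-\dot\zeta u.$$

Put $\rho=A_j''+\xi'''\|u\|^2$ on $(q_j,q_{j+1})$. By (2.5), the vector $db+dM\,u$ has covariance $N^{-1}(\rho I+\xi'''uu^{\mathsf T})\,dq$. Note that $A_j''=s^2-\underline s^2$ and $\xi'''=2ss'$. By Itô's formula and (2.11), the drift of $\Phi$ is at most
$$\frac\rho2\Big(\frac1s-a\sqrt\eta\Big)-s'\|u\|^2=\frac{s^2-\underline s^2}{2s}-\frac{a\sqrt\eta}2\rho.$$
Let $Z$ be the martingale part, stopped at $\tau$. Since $A_j'\le A_j''$ and $\|u\|^2\le2$, before $\tau$ we have
$$d\langle Z\rangle=\frac1N\Big(A_j'+A_j''\|u\|^2+\frac12\xi'''\|u\|^4\Big)dq\le\frac{3\rho}N\,dq.$$

Now add the shifts and the drift, using
$$\underline s+\frac{s^2-\underline s^2}{2s}=s-\frac{(s-\underline s)^2}{2s}.$$
With $\theta=aN\sqrt\eta/3$, on the event $\{\tau=\infty\}$ we get
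$$H(x_R)\le E_\infty-\int_0^1\frac{(s-\underline s)^2}{2s}\,dq+\frac\eta2+Z_1-\frac\theta2\langle Z\rangle_1.$$
By (2.8) with $t=\eta/2$ and by (2.9), the right side is at most $E_\infty-\eta$, except with probability $e^{-aN\eta^{3/2}/6}$. Since $N\eta^{3/2}=\kappa^{3/2}NR^{-3}$, the lemma follows. ∎

*Proof of Theorem 2.1.* Since $R\le k$, condition (2.1) with $c\le1$ gives $R^{2\ell}\log N\le N$.

**1. The energy.** Choose measurably an orthonormal basis of $V_R$ by extending the basis of $V_{j-1}$ each time $V_j$ is chosen. It defines an isometry $U:\mathbb R^k\to V_R$. Fix a deterministic $1/N$-net $\mathcal N$ of $\mathbb S^{k-1}$ with at most $N^{2k}$ points, all with nonzero coordinates.

For $y\in\mathcal N$, the projections of $Uy$ onto $V_0,\dots,V_R$ form an adapted path. Hence $H(Uy)\le E_\infty-2c_1R^{-\ell}$ for all $y\in\mathcal N$, except with probability
$$\exp\big(2k\log N-c_2NR^{1-2\ell}\big)\le\exp\big(-\tfrac12c_2NR^{1-2\ell}\big).$$
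Here we used (2.1) with $c\le c_2/4$. On $\Omega$, it follows that
$$H(x)\le E_\infty-c_1R^{-\ell}\quad\text{for all unit }x\in V_R.\tag{2.12}$$

**2. The Hessian.** Put $\varepsilon=c_1R^{-\ell}/(2s_*)$. We claim that the compression of $\nabla^2H(\hat x)$ to $V_R^\perp$ has at least $c_3NR^{-3\ell/2}$ eigenvalues above $2s_*-c_1R^{-\ell}$.

Suppose that $\ell=1$. The compression involves only tensors with exactly two factors in $V_R^\perp$, and these lie in the kernel of $\Pi_{V_R}$. Given $\mathcal F_R$, it is therefore $s_*\sqrt{1-k/N}$ times a GOE matrix of size $N-k$. Since $k/N\le1/(R\log N)$, the claim follows from Lemma 2.4.

Suppose that $\ell=2$. For $y\in\mathcal N$, the compression of $\nabla^2H(Uy)$ to $V_R^\perp$ is a compression of the matrix $\widetilde M_1$ associated with $y$. By Lemma 2.4 and interlacing, it has at least $2c_3NR^{-3}-k$ eigenvalues above $s_*(2-\varepsilon)$, except with probability $e^{-c_4NR^{-3}}$. For small $c$, condition (2.1) gives $k\le c_3NR^{-3}$ and allows a union bound over $\mathcal N$. On $\Omega$, passing from the nearest point $Uy$ to $\hat x$ moves the eigenvalues by at most $C/N$. This proves the claim.

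By (2.12), $pH(\hat x)\le2s_*-pc_1R^{-\ell}$. Since $V_R^\perp\subset\hat x^\perp$, the claim and the min–max principle give statement 2. Every exceptional probability above is at most $e^{-cN^{1/4}}$. ∎

### 2.3 Proof of Corollary 2.2

Let $c$ be the constant of Theorem 2.1, and take $R=k=\lfloor(cN/\log N)^{1/(2\ell)}\rfloor$. For each $j\le R$, apply the theorem with output $X_j/\|X_j\|$, or with an arbitrary output if $X_j=0$. With the required probability, $\Omega$ holds and the spherical Hessian at each of these outputs has an eigenvalue above $c\sqrt{\log N/N}$.

At a local maximum, the spherical Hessian has no positive eigenvalue. If $\operatorname{dist}(X_j,\mathcal M)\le N^{-1/2}$, then $X_j/\|X_j\|$ is within $2N^{-1/2}$ of $\mathcal M$, so its top eigenvalue is at most $CN^{-1/2}$. This is a contradiction for large $N$. Hence $T>R$. ∎

## 3 Gradient flow in the spherical $p$-spin model: a polynomial hitting time

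In this section we consider the zero-temperature dynamics
$$\frac{dX_t}{dt}=F(X_t),\qquad F(x)=\nabla H(x)-(x\cdot\nabla H(x))\,x,$$
where $X_0\in\mathbb S^{N-1}$ is independent of $G$. The flow uses a continuum of gradients, and it may amplify errors exponentially. We therefore compare it with a numerical scheme of very high order.

**Theorem 3.1.** Let $p\ge3$. With probability at least $1-e^{-cN^{1/4}}$, the following hold for all $0\le t\le c(N/\log N)^{1/4}$:
$$H(X_t)\le E_\infty-c\sqrt{\frac{\log N}N},\qquad\operatorname{dist}(X_t,\mathcal M)>N^{-1/2},$$
and $\nabla^2_{\mathbb S}H(X_t)$ has at least $cN^{1/4}$ positive eigenvalues.

We need one lemma.

**Lemma 3.2.** Let $\log N\le t_*\le N^{1/4}$. There is an algorithm of order one with $R=k\le Ct_*^2$ that computes points $Y_t\in V_R$, $0\le t\le t_*$, such that $\|Y_t-X_t\|\le1/N$ on $\Omega$.

*Proof.* On $\Omega$, the polynomial map $F$ extends to $\mathbb C^N$. On the complex ball of radius $3$, it is bounded by a constant $C_0$ and is $C_0$-Lipschitz. Put $\delta=1/(2C_0)$.

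The solution started from a point $a_0$ with $\|a_0\|\le2$ is holomorphic for $|t|<2\delta$ and stays in that ball. Its Taylor coefficients therefore satisfy $\|a_i\|\le3(2\delta)^{-i}$. Truncating at degree $d$ causes an error of at most $3\cdot2^{-d}$ on $[0,\delta]$.

The vector $(i+1)a_{i+1}$ is the coefficient of $t^i$ in $F(a_0+a_1t+\dots+a_it^i)$. Once $a_0,\dots,a_i$ lie in the current subspace, the algorithm knows this polynomial. So $d+1$ rounds, each adding one dimension, place the whole truncated solution in the subspace.

Start from $X_0$ and repeat this for $L=\lceil t_*/\delta\rceil$ steps, each beginning at the computed endpoint of the previous one. By Gronwall's inequality, a step multiplies the existing error by at most $e^{1/2}<2$. Take $d=L+\lceil\log_2(3N)\rceil$. By induction, the error never exceeds $3\cdot2^{L-d}\le1/N$, and all starting points have norm at most $2$. The number of rounds is $L(d+1)\le Ct_*^2$. ∎

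*Proof of Theorem 3.1.* Take $t_*=c'(N/\log N)^{1/4}$, with $c'$ so small that the algorithm of Lemma 3.2 satisfies (2.1) with $\ell=1$. Then $R^{-1}\ge\sqrt{\log N/N}$ and $NR^{-3/2}\ge N^{1/4}$.

Apply Theorem 2.1 to each output $Y_t/\|Y_t\|$ with $t\in[0,t_*]\cap N^{-1}\mathbb Z$, and take a union bound. On $\Omega$, every $X_t$ with $t\le t_*$ is within $C/N$ of one of these outputs. The bounds on the energy and the eigenvalues pass to $X_t$ by Lipschitz continuity. The bound on the distance follows as in Section 2.3. ∎

**Remark 3.3.** We do not expect the exponent $1/4$ to be sharp for the flow. For $p=3$, numerical solutions of the limiting equations show the energy gap decaying like $t^{-2/3}$ [10]. This is much slower than our comparison allows.

## 4 Orthogonal trust-region iteration: optimality of the rates

We now show that the gap $R^{-\ell}$ in Theorem 2.1 has the right order. Fix $n\ge2$, and put $q_j=(j/n)^2$ and $\delta_j=q_{j+1}-q_j$. Start from a deterministic $x_1$ with $\|x_1\|^2=q_1$. Given $V_j=\operatorname{span}(x_1,\dots,x_j)$, set
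$$x_{j+1}=x_j+\Delta_j,\qquad\Delta_j\in\arg\max\{f_j(z):z\in V_j^\perp,\ \|z\|^2=\delta_j\},\tag{4.1}$$
where $f_j$ is the Taylor polynomial of degree $\ell$ at $x_j$.

For $\ell=1$, this is a form of incremental message passing [8]. For $\ell=2$, it is Subag's Hessian algorithm [19] with the linear term included in the maximization. That term is what produces the faster rate.

**Theorem 4.1.** Let $p\ge3$, $\ell\in\{1,2\}$ and $2\le n\le N^{1/(2\ell)}$. With probability at least $1-N^{-10}$, the unit vector $x_n$ satisfies
$$H(x_n)\ge E_\infty-Cn^{-\ell},$$
and $\nabla^2_{\mathbb S}H(x_n)$ has at most $n+CNn^{-3\ell/2}$ positive eigenvalues.

Together with Theorem 2.1, this shows that the best gap is of order $n^{-\ell}$ for $2\le n\le c(N/\log N)^{1/(2\ell)}$. For Hessian methods, the smallest number of unstable directions is of order $N/n^3$ in the same range. For gradient methods, it is of order $N/n^{3/2}$ when $n\le N^{2/5}$.

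*Proof.* The sequence (4.1) is an adapted path. By the Lagrange condition, $b_j+M_j\Delta_j$ is parallel to $\Delta_j$. So $f_j(\Delta_j+\cdot)$ has no linear term on $V_{j+1}^\perp$, and Lemma 2.5 gives $b_j=\beta_{j-1}$ for every $j\ge1$. Given $\mathcal F_{j-1}$, this vector is independent of $M_j$ and has covariance $\sigma_j^2I/N$, where $\sigma_j^2=A_{j-1}'(q_j)$.

With $\Gamma_j=f_j(\Delta_j)-h_j$, we have
$$H(x_n)=\sum_{j=1}^{n-1}\Gamma_j+\sum_{j=0}^{n-1}\alpha_j.$$
The last sum is centered Gaussian with variance at most $Cn^{-\ell}/N$. It exceeds $-n^{-\ell}$ except with probability $e^{-c\sqrt N}$. It remains to estimate the gains $\Gamma_j$.

**1. The case $\ell=1$.** Here $\Gamma_j=\sqrt{\delta_j}\,\|b_j\|$. The variables $\sqrt N\|b_j\|/\sigma_j$ are independent, and each is the norm of a standard Gaussian vector in dimension $N-j$. Since $\delta_j\ge\delta_{j-1}$ and $\sigma_j^2=\int_{q_{j-1}}^{q_j}s^2$, the Cauchy–Schwarz inequality gives
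$$\int_{q_{j-1}}^{q_j}s\le\sqrt{\delta_j}\,\sigma_j\le\frac Cn.$$
Thus $\mathbb E\sum_j\Gamma_j\ge E_\infty-C/n-Cn/N$, where $n/N\le1/n$. By Gaussian concentration, the sum is within $1/n$ of its mean except with probability $2e^{-cN/n}$.

**2. The case $\ell=2$.** Fix $j\ge1$, and write $s,s',\delta,\sigma$ for $s(q_j),s'(q_j),\delta_j,\sigma_j$. By (2.6), interlacing and Lemma 2.3(1), the eigenvalues $\mu_i$ of $M_j$ satisfy
$$\mu_i\ge s\gamma_i-C(n/N)^{2/3}-CN^{-3/5}\ge s\gamma_i-Cn^{-2},\qquad i\le N-n,$$
except with probability $N^{-20}$. In an eigenbasis of $M_j$, the vector $b_j$ has coordinates $\sigma\nu_i/\sqrt N$, with $\nu_i$ independent standard Gaussians.

Let $z$ be supported on the first $N-n$ coordinates, with $\|z\|^2\le\delta$. We can enlarge its first coordinate, giving it the sign of $\nu_1$, until $\|z\|^2=\delta$. Since $\mu_1\ge2s-Cn^{-2}$, this shows that
$$\Gamma_j\ge s\delta+b_j\cdot z-\frac s2\sum_i(2-\gamma_i)z_i^2-Cn^{-2}\delta.\tag{4.2}$$

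Choose
$$\omega=(2p/j)^2,\qquad w_i=\frac1{2+\omega-\gamma_i},\qquad z_i=\frac{\sigma\nu_iw_i}{s\sqrt N}\quad(i\le N-n).$$
By (2.2),
$$\frac1N\sum_{i\le N-n}w_i\ge m(2+\omega)-\frac1{N\omega}-\frac nN\ge1-\frac Cj,\qquad\frac1N\sum_{i\le N-n}w_i^2\le\frac1{2\sqrt\omega}.$$
Since $w_i\le1/\omega$, Bernstein's inequality shows that, except with probability $Ce^{-cN/j^3}$,
$$\frac1N\sum_iw_i\nu_i^2\ge1-\frac Cj,\qquad\frac1N\sum_iw_i^2\nu_i^2\le\frac j{2p}.$$

Taylor's formula gives $\sigma^2=\frac12\xi'''(\tilde q)\delta_{j-1}^2$ for some $\tilde q\in[q_{j-1},q_j]$. Hence
$$(1-C/j)\,ss'\delta^2\le\sigma^2\le ss'\delta^2.$$
Using $s'/s=(p-2)/(2q_j)$ and $\delta/q_j\le3/j$, we get $\sigma^2/s^2\le2p\delta/j$. So $\|z\|^2\le\delta$, and (4.2) gives
$$\Gamma_j\ge s\delta+\frac{\sigma^2}{2sN}\sum_iw_i\nu_i^2-Cn^{-3}\ge s\delta+\frac{s'\delta^2}2-\frac{Cs'\delta^2}j-Cn^{-3}.$$
On the other hand, $\int_{q_j}^{q_{j+1}}s\le s\delta+\frac12s'\delta^2(1+C/j)$, and $s'\delta^2/j\le Cj^{p-3}n^{-p}\le Cn^{-3}$. Therefore
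$$\Gamma_j\ge\int_{q_j}^{q_{j+1}}s-Cn^{-3}.$$
Summing over $j$ proves the energy bound, since $\int_0^{q_1}s\le Cn^{-3}$.

**3. The unstable directions.** For both values of $\ell$, the compression of $\nabla^2H(x_n)$ to $V_n^\perp$ can be realized as a compression of $s_*\cdot\mathrm{GOE}$, as in the proof of Theorem 2.1. By Lemma 2.3(1), it has at most $C'Nn^{-3\ell/2}$ eigenvalues above $2s_*-Cn^{-\ell}$. This level is at most $pH(x_n)$. By interlacing, restoring the directions in $V_n$ adds at most $n$ eigenvalues above it. ∎

## 5 The spherical SK model: beyond power iteration

We finally return to $p=2$, where a gradient evaluation is a matrix–vector product. Power iteration needs $N^{2/3+o(1)}$ products [21]. Polynomial acceleration, and hence the Lanczos method, needs only $N^{1/3+o(1)}$ [14, 22]. We show that no adaptive algorithm has a better exponent. Here $s$ is constant, so (2.7) is unavailable. We use the potential of Lemma 2.6(i) as a quadratic form instead.

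**Theorem 5.1.** Let $J$ be an $N\times N$ GOE matrix with unit top eigenvector $v$, and fix $\alpha\in(0,1/3)$. Suppose that a randomized adaptive algorithm computes at most $N^{1/3-\alpha}$ products with $J$ and outputs a unit vector $\hat x$. Then $\hat x\cdot v\to0$ in probability.

*Proof.* Count the output as one more query. We may assume that the queries $e_1,\dots,e_k$ are orthonormal, with $k\le N^{1/3-\alpha}+1$. Let $V_j$ be the span of the first $j$, and let $P_j$ project onto $V_j^\perp$.

As in the usual tridiagonalization [20], given the past, $a_j=e_j\cdot Je_j$ and $g_j=P_jJe_j$ are independent, with laws $\mathcal N(0,2/N)$ and $\mathcal N(0,P_j/N)$. Given all the answers, the compression $\widetilde J$ of $J$ to $V_k^\perp$ is orthogonally invariant.

**1. A change of variables.** For $\omega\in\mathbb R^k$, set $b_0=0$ and
$$t_j=b_{j-1}\cdot e_j,\qquad y_j=\omega_j+t_j,\qquad b_j=P_jb_{j-1}+y_jg_j,\qquad x=\sum_{j\le k}y_je_j.$$
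The map $\omega\mapsto x$ is a linear bijection onto $V_k$, and $b_j=P_jJ\sum_{i\le j}y_ie_i$. We have
$$x\cdot Jx=\sum_j(2y_jt_j+a_jy_j^2),\qquad\|b_j\|^2-\|b_{j-1}\|^2=-t_j^2+2y_j\,g_j\cdot b_{j-1}+y_j^2\|g_j\|^2.$$
It follows that
$$2\|x\|^2-x\cdot Jx-\|b_k\|^2\ge\|\omega\|^2-Z(\omega),\tag{5.1}$$
where
$$Z=\sum_{j\le k}\Big[y_j^2\Big(a_j+\|g_j\|^2-\frac{N-j}N\Big)+2y_j\,g_j\cdot b_{j-1}\Big].$$

Regard $t_j,y_j,b_j$ as linear maps of $\omega$, and write $|\cdot|$ for Hilbert–Schmidt norms. Then $|y_j|^2=1+|t_j|^2\le1+|b_{j-1}|^2$. The conditional expectation of $|b_j|^2$ is therefore at most $|b_{j-1}|^2+1$.

So $|b_j|^2+k-j$ is a nonnegative supermartingale. For fixed $K\ge1$, the event $\mathcal B=\{\max_j|b_j|^2\le Kk\}$ has probability at least $1-1/K$. On this event,
$$\|x\|^2\le2Kk^2\|\omega\|^2.\tag{5.2}$$

The terms of $Z$ are martingale differences with values in the quadratic forms. Their conditional second moments in the Hilbert–Schmidt norm are at most $C(1+|b_{j-1}|^2)^2/N$. If we stop when $|b_j|^2$ first exceeds $Kk$, the sum has second moment at most $CK^2k^3/N\to0$. Hence $|Z|\mathbf 1_{\mathcal B}\to0$ in probability.

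**2. The unexplored space.** Put $\eta=N^{-2/3+\alpha}$ and $S=(2+\eta-\widetilde J)^{-1}$. By Lemma 2.3(1), interlacing and (2.2), with probability tending to one,
$$2+\eta-\lambda_1(J)\le2\eta,\qquad S\succ0,\qquad\operatorname{tr}S\le N,\qquad\operatorname{tr}S^2\le N^{4/3}.$$
Let $\bar m=\operatorname{tr}S/(N-k)\le1+2k/N$. Condition on the answers and on the spectrum of $\widetilde J$. In any fixed orthonormal basis, each entry of $S-\bar m$ has second moment at most $C\operatorname{tr}S^2/N^2$.

Using the singular vectors of $b_k$, we see that the form $b_k\cdot(S-\bar m)b_k$ has expected squared Hilbert–Schmidt norm at most $C|b_k|^4N^{-2/3}$. On $\mathcal B$ this tends to zero, and so does $(2k/N)|b_k|^2$. Consequently, with probability at least $1-1/K-o(1)$,
$$Z(\omega)+b_k\cdot(S-1)b_k\le\tfrac12\|\omega\|^2\quad\text{for all }\omega.\tag{5.3}$$

**3. Conclusion.** Write $v=x+w$ with $x\in V_k$ and $w\perp V_k$, and let $\omega$ correspond to $x$. Minimizing over $w$, and then using (5.1) and (5.3), gives
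$$2\eta\ge v\cdot(2+\eta-J)v\ge2\|x\|^2-x\cdot Jx-b_k\cdot Sb_k\ge\tfrac12\|\omega\|^2.$$
By (5.2), $(\hat x\cdot v)^2\le\|x\|^2\le8Kk^2\eta=O(KN^{-\alpha})$. Let $N\to\infty$ and then $K\to\infty$. ∎
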